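# Simulation optimization of conditional value-at-risk over a range of levels: minimax rates and a gap between minimization and maximization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hu, Song, Fu and Peng (2025) bound the error of a black-box method for optimizing conditional value-at-risk (CVaR) at one probability level by $O(n^{-2/7})$. They also note that their method treats minimization and maximization alike. We determine how far these statements extend when $n$ independent simulation runs must serve an interval of levels. The dimension is fixed, outputs are bounded, and the distribution function has Hölder smoothness $s>1$ in the design parameter. At each level, CVaR is strongly convex (for minimization) or strongly concave (for maximization), with an interior optimum. The density is positive but has no uniform lower bound.

For $s>2$, the minimax mean absolute error, averaged over levels, has order $n^{-(s-1)/(2s+1)}$ in both problems. Thus, with three derivatives, $n^{-2/7}$ is attainable for the whole interval and cannot be improved there. At $s=2$ both exponents equal $1/5$. For $1<s<2$ and dimension at least two, the exponent stays at $1/5$ for minimization but jumps to $1/6$ for maximization. The cause is geometric: two bounded derivatives force the path of maximizers to have bounded length, whereas with any less Hölder smoothness it can be nearly plane-filling.

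**KEYWORDS** Simulation optimization; conditional value-at-risk; minimax lower bounds; solution path

## 1. Introduction

Conditional value-at-risk (CVaR) is the mean of a random output over a tail of prescribed probability (Rockafellar and Uryasev, 2000). Minimizing the upper-tail CVaR of a cost is risk-averse, and maximizing the upper-tail CVaR of a reward is risk-seeking. In either case the probability level is a preference, and a decision maker may wish to see the optimal design at many levels before choosing one. Since each simulation run carries information about all levels, it is natural to ask how accurately one budget can locate the whole solution path.

Hu *et al.* (2025) study a single level. For a three times differentiable output distribution, a strongly convex objective, and a density bounded below near the quantile, they bound the mean absolute error (MAE) of a simultaneous perturbation algorithm by $O(n^{-2/7})$. They also point out that the Rockafellar–Uryasev representation turns maximization into a max–min problem, whereas their gradient method handles both directions in the same way. More recently, Cao *et al.* (2026) obtain rates close to $n^{-1/4}$ for a fixed piecewise polynomial distortion risk measure. For a single mean of smoothness $s\ge2$, the optimal rate is $n^{-(s-1)/(2s)}$ (Polyak and Tsybakov, 1990); see Zhang *et al.* (2026) for the dependence on dimension. Each of these results concerns one objective.

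Solution paths have mostly been studied with access to solvers or gradients. Giesen *et al.* (2012a) approximate paths over the simplex to accuracy $\delta$ with $O(1/\delta)$ solutions, and Giesen *et al.* (2012b) show that $O(\delta^{-1/2})$ suffice when the minimized objective is concave in the parameter. Dong *et al.* (2025) learn smooth paths by stochastic gradient descent. These works do not give the simulation cost of a CVaR path, or say which paths a smooth output distribution can produce.

In this article we find the minimax exponent for bounded outputs, fixed dimension $d$, and strongly convex or concave CVaR with interior optima. Section 2 gives the precise class. The MAE, averaged over levels, behaves as follows.

| Smoothness of the distribution function | Minimization | Maximization, $d\ge2$ |
|---|---|---|
| $s>2$ | $\asymp n^{-(s-1)/(2s+1)}$ | $\asymp n^{-(s-1)/(2s+1)}$ |
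| $s=2$ | $n^{-1/5+o(1)}$ | $n^{-1/5+o(1)}$ |
| $1<s<2$ | $n^{-1/5+o(1)}$ | $n^{-1/6+o(1)}$ |

For $d=1$, maximization has the same exponents as minimization. At $s=3$, the single-level rate of Hu *et al.* (2025) therefore extends to an interval of levels, without a uniform density lower bound, and is optimal for that task. We do not claim that it is optimal for one level known in advance.

The two directions have the same exponent down to two derivatives, and for $d\ge2$ no further. This threshold is the main contribution, and it rests on two results. The first is a dimension-free bound on the length of the path of maximizers when $s\ge2$, proved by counting near-critical values in the spirit of Sard (1942). The second is a family of models, uniformly $s$-smooth for every $s<2$, whose paths visit $\ell^{-2+o(1)}$ points at mutual distance at least $\ell$. It is inspired by Whitney's (1935) function that is nonconstant on a connected set of critical points, and by the oscillating diagonal traces of separately convex functions (Conti *et al.*, 2005).

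Section 2 formulates the problem, and Section 3 bounds the length of the path. Section 4 proves the upper bounds and a lower bound common to both directions. Section 5 constructs the example, and Section 6 concludes.

## 2. Problem setting

Let $\Theta=[-1,1]^d$ and $\Theta_0=[-\frac12,\frac12]^d$. A simulation run at $\theta\in\Theta$ returns an independent output $Y(\theta)\in[0,1]$ with survival function $S(y,\theta)=P(Y(\theta)>y)$. We index CVaR by its tail probability $\alpha$, which ranges over a fixed nondegenerate compact interval $I\subset(0,1)$. Let $q(\alpha,\theta)$ solve $S(q,\theta)=\alpha$, and put

$$
L(z,\theta)=\int_z^1S(y,\theta)\,dy,\qquad
V(\alpha,\theta)=\int_0^\alpha q(a,\theta)\,da=\int_0^1\min\{\alpha,S(y,\theta)\}\,dy. \tag{1}
$$

The upper-tail CVaR is $V/\alpha$, so it has the same optimizers as $V$. Throughout, $\nabla$ acts on $\theta$ with the first argument held fixed.

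**Assumptions:**

**A1:** *$S$ is twice continuously differentiable on $[0,1]\times\Theta$, with $S(0,\cdot)=1$, $S(1,\cdot)=0$, and density $f=-\partial_yS>0$.*

**A2:** *Let $s>1$ and $k=\lceil s\rceil-1$. For every $y$, the derivatives of $S(y,\cdot)$ of orders $1,\dots,k$ have operator norm at most $M$, and the $k$th derivative is $(s-k)$-Hölder with constant $M$.*

**A3(min):** *For every $\alpha\in I$, $V(\alpha,\cdot)$ is $\mu$-strongly convex, with minimizer $\theta^*_\alpha\in\Theta_0$.*

**A3(max):** *For every $\alpha\in I$, $V(\alpha,\cdot)$ is $\mu$-strongly concave, with maximizer $\theta^*_\alpha\in\Theta_0$.*

Condition A1 is qualitative: none of our constants depends on a bound for $f$. On the other hand, Hu *et al.* (2025) allow unbounded and moving supports, which we do not. Maximizing the *lower*-tail CVaR of a profit falls under A3(min) after replacing $Y$ by $1-Y$.

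Differentiating $S(q,\theta)=\alpha$ and $V=\alpha q+L(q,\theta)$ gives

$$
\nabla V=\nabla L,\qquad \partial_\alpha q=-\frac1f,\qquad
\partial_\alpha\nabla V=\nabla q=\frac{\nabla S}{f},\qquad
\nabla^2V=\nabla^2L-\frac{\nabla S\,\nabla S^T}{f}, \tag{2}
$$

where $f$ and the derivatives of $L$ and $S$ are evaluated at $(q,\theta)$. The first identity is the gradient formula of Hu *et al.* (2025, Lemma 3.1).

A procedure makes at most $n$ runs at adaptively chosen points and returns a measurable path $\alpha\mapsto\hat\theta_\alpha$. It may be randomized and may use $s,M,\mu$. Define

$$
\mathcal R_n^{\min}=\inf_{\text{procedures}}\ \sup_{\text{models}}\ \int_IE\|\hat\theta_\alpha-\theta^*_\alpha\|\,d\alpha, \tag{3}
$$

where the supremum is over models satisfying A1, A2 and A3(min). Define $\mathcal R_n^{\max}$ in the same way with A3(max). Unless stated otherwise, $c,C>0$ depend only on $d,s,I,M,\mu$, and $n$ is sufficiently large.

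## 3. Length of the solution path

By the implicit function theorem, $\alpha\mapsto\theta^*_\alpha$ is continuously differentiable. Write

$$
\xi_\alpha=\frac{d\theta_\alpha^*}{d\alpha},\qquad z_\alpha=q(\alpha,\theta^*_\alpha),\qquad g_\alpha=\nabla S(z_\alpha,\theta^*_\alpha).
$$

Differentiating the first-order condition gives

$$
\nabla^2V\,\xi_\alpha=-g_\alpha/f. \tag{4}
$$

For minimization, the following is a differential form of the concavity argument of Giesen *et al.* (2012b).

**Lemma 3.1.** *Under A1 and A3(min), $\int_I\|\xi_\alpha\|\,d\alpha\le\mu^{-1/2}$.*

*Proof.* By (2) and (4),
$$
dz_\alpha/d\alpha=-1/f-\xi_\alpha^T\nabla^2V\xi_\alpha\le-\mu\|\xi_\alpha\|^2.
$$
Since $z_\alpha\in[0,1]$, we have $\int_I\|\xi_\alpha\|^2d\alpha\le1/\mu$. Apply the Cauchy–Schwarz inequality. ■

For maximization the quadratic term changes sign, so this argument fails. In the rest of this section we assume A1, A3(max), and A2 with $s\ge2$. In particular, $\|\nabla^2S\|\le M$ and $\|\nabla^2L\|\le M$. Constants in this section depend only on $M$ and $\mu$. Let

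$$
u_\alpha(y)=|S(y,\theta^*_\alpha)-\alpha|,
$$

the probability mass between $y$ and $z_\alpha$ at the design $\theta_\alpha^*$.

**Lemma 3.2.** *Let $\alpha,\beta\in I$, $\Delta=|\alpha-\beta|$, and $R=\|\theta^*_\alpha-\theta^*_\beta\|$. Then*

$$
\|\nabla S(y,\theta^*_\alpha)-g_\alpha\|\le C\sqrt{u_\alpha(y)}\quad\text{for all }y\in[0,1], \tag{5}
$$

$$
R\le C\int_{\{u_\alpha\le\Delta\}}\Big(\|g_\alpha\|+\sqrt{u_\alpha(y)}\Big)dy, \tag{6}
$$

$$
R\le\sqrt{\Delta/\mu}. \tag{7}
$$

*Proof.* Inequality (5) is Glaeser's (1963) inequality for a nonnegative function. For $y\ne z_\alpha$, the difference $S(y,\cdot)-S(z_\alpha,\cdot)$ has a fixed sign. Its absolute value $p$ takes values in $(0,1]$ and has Hessian norm at most $2M$. A step of length $t=\sqrt{p(\theta^*_\alpha)}/2$ from $\theta^*_\alpha$ against the gradient stays in $\Theta$. Hence $0\le p-t\|\nabla p\|+Mt^2$ at $\theta^*_\alpha$, which gives (5).

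By strong concavity and (2),
$$
\mu R\le\|\nabla V(\beta,\theta^*_\alpha)-\nabla V(\alpha,\theta^*_\alpha)\|
=\Big\|\int_{q(\beta,\theta^*_\alpha)}^{z_\alpha}\nabla S(y,\theta^*_\alpha)\,dy\Big\|.
$$
On this range $u_\alpha\le\Delta$, so (5) gives (6).

Finally, adding the quadratic growth inequalities at the two levels yields
$$
\mu R^2\le\int_\alpha^\beta[q(a,\theta^*_\beta)-q(a,\theta^*_\alpha)]\,da\le\Delta .
$$
This proves (7), without using A2. ■

The next lemma says that a fixed threshold $y$ can be nearly critical for only a few clusters of levels.

**Lemma 3.3.** *For every $y\in[0,1]$ and $h>0$, the set*
$$
Z(y,h)=\{\alpha\in I:\ \|g_\alpha\|\le h,\ u_\alpha(y)\le h^2\}
$$
*can be covered by $C$ intervals of length $h^2$.*

*Proof.* Take $\alpha,\beta\in Z(y,h)$, with $\Delta$ and $R$ as above. By (5), $\|\nabla S(y,\theta^*_\alpha)\|\le Ch$. Taylor's theorem then gives
$$
\Delta\le2h^2+|S(y,\theta^*_\alpha)-S(y,\theta^*_\beta)|\le C(h^2+R^2).
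$$
Combining this with (6), we find a constant $C_1$ such that
$$
\sqrt\Delta\le C_1h+C_1\int_{\{u_\alpha\le\Delta\}}\sqrt{u_\alpha(t)}\,dt. \tag{8}
$$

For integers $k\ge0$, define
$$
\omega_k(\alpha)=2^k\int_{\{u_\alpha\le4^{-k}\}}\sqrt{u_\alpha(t)}\,dt.
$$
Summing the geometric series inside the integral shows that $\sum_k\omega_k(\alpha)\le2$. Say that a distance has *scale* $k$ if it lies in $(4^{-k-1},4^{-k}]$. If $\Delta\ge(2C_1h)^2$ and $\Delta$ has scale $k$, then (8) implies $\omega_k(\alpha)\ge1/(4C_1)$.

Let $P_0$ be a maximal $(2C_1h)^2$-separated subset of $Z(y,h)$, which we may assume nonempty. We have shown that the distances from any one point of $P_0$ to the others have at most $8C_1$ different scales.

While $P_i$ has positive diameter $D_i$, divide its convex hull into eight equal intervals, and let $P_{i+1}$ be its part in a most populated one. This ends in a singleton $\{\alpha\}$ after $m\ge\log_8|P_0|$ steps. For each $i<m$, some point of $P_i$ is at a distance in $[D_i/2,D_i]$ from $\alpha$. Since $D_{i+1}\le D_i/8$, these $m$ distances have different scales. Thus $|P_0|\le8^{8C_1}$, and maximality of $P_0$ gives the cover. ■

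For a constant $\Lambda\ge1$, call a closed interval $J\subset I$ *flat* if it contains a level $\alpha_J$ with $\|g_{\alpha_J}\|\le\Lambda\sqrt{|J|}$. Let $D(J)$ be the diameter of $\{\theta^*_\alpha:\alpha\in J\}$.

**Lemma 3.4.** *If $\Lambda=\Lambda(M,\mu)$ is large enough, every interval $J$ that is not flat satisfies $\int_J\|\xi_\beta\|\,d\beta\le CD(J)$.*

*Proof.* Fix $\beta\in J$ and let $H=-\nabla^2V(\beta,\theta^*_\beta)$. Equation (4) reads $H\xi_\beta=g_\beta/f$, so $g_\beta^T\xi_\beta\ge0$. Split $\xi_\beta$ into parts $\xi_\parallel$ and $\xi_\perp$, parallel and orthogonal to $g_\beta$. By (2),
$$
0=\xi_\perp^TH\xi_\beta=\xi_\perp^TH\xi_\perp-\xi_\perp^T\nabla^2L\,\xi_\parallel .
$$
Hence $\mu\|\xi_\perp\|\le M\|\xi_\parallel\|$. With $\kappa=(1+M/\mu)^{-1}$, this gives
$$
g_\beta^T\xi_\beta\ge\kappa\|g_\beta\|\,\|\xi_\beta\|. \tag{9}
$$

Now let $\alpha\in J$. Since $J$ is not flat, (7) gives $R=\|\theta^*_\alpha-\theta^*_\beta\|\le C\|g_\beta\|/\Lambda$. Expanding $S(z_\beta,\cdot)$ about $\theta^*_\beta$,
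$$
u_\alpha(z_\beta)\le|J|+\|g_\beta\|R+MR^2/2\le C\|g_\beta\|^2/\Lambda .
$$
By (5),
$$
\|g_\alpha-g_\beta\|\le C\sqrt{u_\alpha(z_\beta)}+MR\le C\Lambda^{-1/2}\|g_\beta\|.
$$
Choose $\Lambda$ so that the right side is at most $\kappa\|g_\beta\|/2$. Then (9) implies $g_\alpha^T\xi_\beta\ge(\kappa/3)\|g_\alpha\|\|\xi_\beta\|$. Integrate over $\beta\in J$ with $\alpha$ fixed. ■

**Theorem 3.5.** *Under A1, A3(max), and A2 with $s\ge2$, the length $\int_I\|\xi_\alpha\|\,d\alpha$ is bounded by a constant depending only on $M$ and $\mu$.*

*Proof.* Fix $\Lambda$ as in Lemma 3.4. Consider the flat dyadic subintervals $J$ of $I$ in one generation, and put $h=\Lambda\sqrt{|J|}$ and $T_J=\{y:u_{\alpha_J}(y)\le|J|\}$. By (6), $D(J)\le Ch|T_J|$.

If $y\in T_J$, then $\alpha_J\in Z(y,h)$. By Lemma 3.3, each $y$ therefore belongs to at most $C$ of the sets $T_J$. Consequently $\sum_J|T_J|\le C$ and $\sum_JD(J)\le Ch$. Summing over generations,
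$$
\sum_{J\text{ dyadic and flat}}D(J)\le C.
$$

By continuity, each level with $g_\alpha\ne0$ lies in a maximal dyadic interval that is not flat. Such an interval is either $I$, for which (7) bounds $D(I)$, or one of the two children of a flat interval. Lemma 3.4 thus bounds the total length contributed by these intervals. At the remaining levels, $\xi_\alpha=0$ by (4). ■

## 4. Rates of convergence

We use the Dvoretzky–Kiefer–Wolfowitz inequality in the form of Massart (1990): an empirical survival function based on $m$ outputs has uniform error greater than $t$ with probability at most $2e^{-2mt^2}$.

### 4.1. Upper bounds with at least two derivatives

When the density is small, the quantile may be estimated poorly. The proof below avoids estimating it, because an incorrect threshold is the correct threshold for another level.

**Theorem 4.1.** *If $s>2$, then $\mathcal R_n^{\min}$ and $\mathcal R_n^{\max}$ are at most $Cn^{-(s-1)/(2s+1)}$. If $s=2$, they are at most $C(\log n/n)^{1/5}$.*

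*Proof.* *Local estimates.* On a cube $Q\subset\Theta_0$ of side $h$, place a uniform tensor grid with $\lceil s\rceil$ nodes per side, and take $m$ outputs at each node. Let $\hat S_Q(y,\cdot)$ be the tensor polynomial interpolating the empirical survival functions, and set
$$
\epsilon_Q=\sup_{y\in[0,1],\,\theta\in Q}\max\{|\hat S_Q-S|,\ h\|\nabla\hat S_Q-\nabla S\|\}.
$$
Interpolation reproduces Taylor polynomials of degree $\lceil s\rceil-1$. Its basis functions are bounded by $C$, and their gradients by $C/h$. Therefore, for a constant $C_2$,
$$
P\{\epsilon_Q>C_2(h^s+t)\}\le Ce^{-2mt^2}. \tag{10}
$$
Define $\hat L_Q=\int_z^1\hat S_Q\,dy$ and $\hat V_Q=\int_0^1\min\{\alpha,\hat S_Q\}\,dy$. Then $|\hat V_Q-V|\le\epsilon_Q$ and $h\|\nabla\hat L_Q-\nabla L\|\le\epsilon_Q$ on $Q$.

*Phase 1.* Let $h_j=2^{-j}$ and $\mathcal A_0=\{\Theta_0\}$. Given a collection $\mathcal A_j$ of dyadic subcubes of $\Theta_0$ of side $h_j$, build a local estimate on each with $m=\lceil h_j^{-4}\log n\rceil$. For each $\alpha$, let $\tilde\theta_j(\alpha)$ optimize $\hat V_Q(\alpha,\theta)$ over $Q\in\mathcal A_j$ and $\theta\in Q$. Put $C_3=\sqrt{8C_2/\mu}$. Let $\mathcal A_{j+1}$ consist of the dyadic subcubes of side $h_{j+1}$ within distance $C_3h_j$ of some $\tilde\theta_j(\alpha)$.

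Suppose that $\mathcal A_j$ covers the true path and that all its cubes have $\epsilon_Q\le2C_2h_j^2$. Quadratic growth gives $\|\tilde\theta_j(\alpha)-\theta^*_\alpha\|\le C_3h_j$ for every $\alpha$. Thus $\mathcal A_{j+1}$ covers the path and lies within $Ch_j$ of it. By Lemma 3.1 or Theorem 3.5, it has at most $C/h_{j+1}$ cubes. If this count is ever exceeded, we stop and return the zero path.

Continue until the collection has side $h$, a dyadic number chosen below. This phase costs at most $Ch^{-5}\log n$ runs. By (10), each of its at most $n$ local estimates fails with conditional probability at most $Cn^{-2}$. Failures therefore contribute $O(1/n)$ to (3). From now on, condition on a successful Phase 1, with last estimate $\tilde\theta(\alpha)$.

*Phase 2.* Build fresh estimates on the final cubes with $m=\lceil h^{-2s}\rceil$, at a cost of at most $Ch^{-2s-1}$. Let $\mathcal N(\alpha)$ consist of the final cubes within distance $2C_3h$ of $\tilde\theta(\alpha)$. There are at most $C$ of them, and one contains $\theta^*_\alpha$. Over $Q\in\mathcal N(\alpha)$, $z\in[0,1]$ and $\theta\in Q$, minimize
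$$
|\hat S_Q(z,\theta)-\alpha|+h\|\nabla\hat L_Q(z,\theta)\|
$$
to within $h^s$. Call the result $(\hat z,\hat\theta_\alpha)$.

Put $\epsilon=\epsilon(\alpha)=h^s+\max_{Q\in\mathcal N(\alpha)}\epsilon_Q$. Comparison with $(z_\alpha,\theta^*_\alpha)$ shows that the value attained is at most $2\epsilon$. Hence $\alpha'=S(\hat z,\hat\theta_\alpha)$ satisfies
$$
|\alpha'-\alpha|\le3\epsilon,\qquad \|\nabla L(\hat z,\hat\theta_\alpha)\|\le3\epsilon/h .
$$
Since $\hat z=q(\alpha',\hat\theta_\alpha)$, the last gradient is exactly $\nabla V(\alpha',\hat\theta_\alpha)$. If $\alpha'\in I$, it follows that $\|\hat\theta_\alpha-\theta^*_{\alpha'}\|\le3\epsilon/(\mu h)$.

Let $\nu$ be the measure $\|\xi_a\|\,da$ on $I$ plus a mass $\sqrt d$ at each endpoint. Its total mass is at most $C$ by Section 3. The endpoint masses cover the case $\alpha'\notin I$, so in every case
$$
\|\hat\theta_\alpha-\theta^*_\alpha\|\le\frac{3\epsilon}{\mu h}+\nu([\alpha-3\epsilon,\alpha+3\epsilon]).
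$$
By (10), $P\{3\epsilon(\alpha)\ge t\}\le C\exp(-ct^2/h^{2s})$, uniformly in $\alpha$. Fubini's theorem bounds the integrated expected error by
$$
Ch^{s-1}+C\iint e^{-c(\alpha-a)^2/h^{2s}}\,d\alpha\,\nu(da)\le Ch^{s-1}.
$$
Finally, take the smallest dyadic $h$ for which the total cost bound $C(h^{-5}\log n+h^{-2s-1})$ is at most $n$. ■

### 4.2. Upper bounds with fewer than two derivatives

The next proof combines a three-point search, as in Agarwal *et al.* (2013), with adaptive subdivision of the levels, as in Rote (1992) and Giesen *et al.* (2012b).

**Theorem 4.2.** *For $1<s<2$,*
$$
\mathcal R_n^{\min}\le n^{-1/5}(\log n)^C,\qquad \mathcal R_n^{\max}\le n^{-1/6}(\log n)^C.
$$
*If $d=1$, then also $\mathcal R_n^{\max}\le n^{-1/5}(\log n)^C$.*

*Proof.* By (1), $\lceil\delta^{-2}\log n\rceil$ runs at one point evaluate $V(\cdot,\theta)$ uniformly to within $\delta$, except with probability $2n^{-2}$. We stop if the budget is exhausted. At a cost of $O(1/n)$ in (3), we may assume that all evaluations are accurate.

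*One level.* Consider a convex $M$-Lipschitz function on an interval, and evaluate it at the three quartile points. If two estimates differ by more than $2\delta$, their true order is known, and convexity lets us discard an outer quarter. Otherwise the true values differ by at most $4\delta$, and convexity shows that the midpoint is $8\delta$-optimal. Also stop when the interval is shorter than $\delta/M$.

Partial minimization preserves convexity and the Lipschitz bound. Nesting this search over the coordinates, applied to $\pm V(\alpha,\cdot)$, therefore gives a $C\delta$-optimal point and the optimal value to within $C\delta$. It uses $O(\log^d(1/\delta))$ evaluations. By A3, the point is within $C\sqrt\delta$ of $\theta_\alpha^*$.

*Maximization.* Since $V$ is 1-Lipschitz in $\alpha$, it suffices to solve a grid of levels with spacing $\delta$. The cost is $\delta^{-3}$, up to logarithms.

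If $d=1$, instead evaluate a grid of designs with spacing $\sqrt\delta$ and return the apparent best at each level. By strong concavity, a grid point farther than $(1+2/\mu)\sqrt\delta$ from the optimum is worse than its neighbor toward the optimum by more than $2\delta$. It is therefore not selected. The cost is $O(\delta^{-5/2}\log n)$.

*Minimization.* The function $v(\alpha)=\min_\theta V(\alpha,\theta)$ is concave, with slopes in $[0,1]$. For a dyadic interval $J=[a,b]$, let
$$
G_J=v\Big(\frac{a+b}2\Big)-\frac{v(a)+v(b)}2\le\frac{|J|}4\big(v'(a)-v'(b)\big).
$$
Three single-level searches estimate $G_J$ to within $C_4\delta$, where $C_4\ge1$. Starting from $I$, bisect whenever the estimate exceeds $2C_4\delta$. A bisected interval has $G_J>\delta$. Hence at most $\min\{1/\lambda,\lambda/\delta\}$ intervals of length $\lambda$ are bisected, and $O(\delta^{-1/2})$ intervals are examined in all.

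On a terminal interval $J$, return the solution $\theta_J$ found at its midpoint. The function $V(\cdot,\theta_J)$ minus the chord of $v$ is concave and nonnegative on $J$. It is thus at most twice its midpoint value, which is $O(\delta)$. Since $v$ lies above its chord, $\theta_J$ is $C\delta$-optimal throughout $J$. The cost is $\delta^{-5/2}$, up to logarithms.

In each case, choose $\delta$ to fit the budget. The error is $O(\sqrt\delta)$. ■

### 4.3. A lower bound for both problems

We first turn a prescribed objective into a simulation model. Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals 1 on $I$ and vanishes near 0 and 1. Put $\sigma=1$ for minimization and $\sigma=-1$ for maximization.

Call a smooth function $W$ on $[0,1]\times\Theta$ *$B$-admissible* if
$$
|W|\le B,\qquad|\partial_\alpha W|\le B,\qquad\sigma\,\partial_\alpha^2W\le B,
$$
and its derivatives of order at most three are bounded by $B$ for $\alpha\notin I$. For such a $W$ and a smooth $b:\Theta\to[-1,1]$, define
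$$
V(\alpha,\theta)=\alpha-\frac{\alpha^2}2+\sigma\varepsilon_0\chi(\alpha)\,[W(\alpha,\theta)+b(\theta)]. \tag{11}
$$
Fix $\varepsilon_0=\varepsilon_0(B,\chi)>0$ small enough that $q=\partial_\alpha V$ always satisfies $\partial_\alpha q\le-\frac12$. Note that $q(0,\theta)=1$ and $q(1,\theta)=0$.

Evaluating $q(\cdot,\theta)$ at a uniform random variable now gives an infinitely differentiable model. It satisfies A1, has $f\le2$, and has objective (11). On $I$, its optimal solutions are the minimizers of $W+b$.

The next lemma applies Assouad's method (Tsybakov, 2009) to these models.

**Lemma 4.3.** *Let $W$ be $B$-admissible. Let $b_1,\dots,b_K$ be smooth, with disjoint supports and $|b_k|\le\delta\le1$. Consider the models (11) with $b=\sum_k\omega_kb_k$ and $\omega\in\{\pm1\}^K$. Suppose there are disjoint intervals $I_k\subset I$ of length $w$ such that changing $\omega_k$ alone always moves $\theta^*_\alpha$ by at least $\rho$ for $\alpha\in I_k$.*

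*There is $c_0=c_0(B,\chi)>0$ such that, if $n\delta^2\le c_0K$, every procedure has integrated MAE at least $Kw\rho/4$ on one of these models.*

*Proof.* Fix $\theta$, and let $q_t$ and $f_t$ be the quantile function and density when $b(\theta)=t$. Then $q_t=q_0+\sigma\varepsilon_0t\chi'$. For $y\in q_0(I)$, the density does not depend on $t$. For other $y$, we have $q_t^{-1}(y)\notin I$ and $f_t(y)=1/|q_t'(q_t^{-1}(y))|$. Admissibility and $|q_t'|\ge\frac12$ give $f_t(y)\ge c$ and $|\partial_tf_t(y)|\le C$ there. Consequently,
$$
\mathrm{KL}(f_t\,\|\,f_{t'})\le\int_0^1\frac{(f_t-f_{t'})^2}{f_{t'}}\,dy\le C(t-t')^2 .
$$

Let $P_\omega$ be the law of the procedure's history, and let $\omega^k$ be $\omega$ with coordinate $k$ changed. Each query lies in at most one support. The chain rule therefore gives $\sum_k\mathrm{KL}(P_\omega\|P_{\omega^k})\le Cn\delta^2$. For small $c_0$, the Pinsker and Cauchy–Schwarz inequalities imply
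$$
\frac1K\sum_k\mathrm{TV}(P_\omega,P_{\omega^k})\le\frac12 .
$$
At a level in $I_k$, the expected errors under $\omega$ and $\omega^k$ sum to at least $\rho\,[1-\mathrm{TV}(P_\omega,P_{\omega^k})]$. Integrate over $I_k$, sum over $k$, and average over $\omega$. ■

**Theorem 4.4.** *Let $d\ge1$, $s>1$, and $\bar s=\max\{s,2\}$. If $\mu$ is sufficiently small and $M$ is sufficiently large, depending only on $d,s,I$, then $\mathcal R_n^{\min}$ and $\mathcal R_n^{\max}$ are at least $cn^{-(\bar s-1)/(2\bar s+1)}$.*

*Proof.* Take $W=\frac12\|\theta-\alpha e_1/4\|^2$, where $e_1$ is the first unit vector. Let $\psi$ be smooth and compactly supported in $(-1,1)$, with $|\psi|\le1$ and $\psi(x)=x$ for $|x|\le\frac12$. Place $K=\lfloor|I|/(8h)\rfloor$ disjoint intervals $(x_k-h,x_k+h)$ in $I/4$, and set
$$
b_k(\theta)=\delta\,\psi\Big(\frac{\theta_1-x_k}h\Big),\qquad\delta=c_1h^{\bar s}.
$$

For small $c_1$, the function $W+b$ is $\frac12$-strongly convex and $\|\nabla b\|\le h/4$. Its minimizer lies within $h/4$ of $\alpha e_1/4$, so A3 holds for $\mu\le\varepsilon_0/2$. The survival function is a fixed smooth function of $(y,\theta,b(\theta))$, and $b$ has uniformly bounded Hölder norm of order $s$. Thus A2 holds for large $M$.

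If $|\alpha/4-x_k|\le h/4$, the optimizer is $(\alpha/4-\omega_k\delta/h)e_1$. Lemma 4.3 applies with $w=2h$, $\rho=2\delta/h$, and $h=cn^{-1/(2\bar s+1)}$. ■

The exponent $(s-1)/(2s+1)$ is the classical one for estimating a first derivative on an interval (Stone, 1982). Theorem 3.5 explains why a one-dimensional exponent applies here. The next section shows that it ceases to apply below $s=2$.

## 5. A risk-seeking example

### 5.1. A building block

Call a smooth function of $(a,u,v)$ *strictly biconvex* if its second derivative in $a$ is positive and its Hessian in $(u,v)$ is positive definite. The variable $a$ will represent the level, and $(u,v)$ the design. Let $\lambda(t)=(1+t^2)^{-3/2}$ and
$$
A(a,u,v)=\sqrt{1+(a-v)^2}-\frac18\lambda(a-v)\cos a-\frac78+u^2 . \tag{12}
$$
We have $(\sqrt{1+t^2})''=\lambda$, $|\lambda'|\le\frac32\lambda$, and $|\lambda''|\le3\lambda$. It follows that
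$$
A_{aa}\ge\lambda/8,\qquad A_{vv}\ge5\lambda/8,\qquad A_{uu}=2,\qquad A_{uv}=0,
$$
so $A$ is strictly biconvex. We also use the following properties, which follow directly from (12).

- $0\le A\le|a-v|+u^2+\frac14$.
- $A$ vanishes exactly at the points $(2\pi i,0,2\pi i)$, $i\in\mathbb Z$.
- $A(a+2\pi,u,v+2\pi)=A(a,u,v)$.
- For fixed $a$, $A$ is coercive and its only critical point is $(u,v)=(0,a)$.

Thus $A$ has a row of wells. The next lemma fills the well in $\mathcal K=[-1,1]^3$ with a square array of smaller copies of itself. The *local coordinates* of a box are those obtained by translating and rescaling each axis so that the box becomes $\mathcal K$.

**Lemma 5.1.** *There is $r\in(0,\frac13]$ such that, for every integer $N\ge r^{-2}$, there is a strictly biconvex function $A_N$ on $\mathcal K$ with the following properties.*

(i) *$A_N=A$ near $\partial\mathcal K$.*

(ii) *$\mathcal K$ contains at least $(rN/8)^2$ boxes with half-widths $(N^{-2},r/N,r/N)$. Their projections on the $a$-axis are disjoint, and so are their projections on the $(u,v)$-plane.*

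(iii) *On each of these boxes, $A_N$ equals a constant plus $4(r/N)^2A$ in local coordinates.*

*Proof.* Choose $\eta>0$ with $A\ge5\eta$ on $\partial\mathcal K$. Then choose $r\le\min\{\frac13,\eta/8\}$ with $A\le\eta$ on $r\mathcal K$. The function
$$
P(a,u,v)=2\eta+\frac{2r}NA(Na,\ v/r,\ Nu)
$$
is strictly biconvex. On $\mathcal K$ we have $A(Na,v/r,Nu)\le2N+r^{-2}+\frac14\le4N$, so $2\eta\le P\le3\eta$.

Let $\varrho$ be smooth and convex, with $\varrho(t)=|t|$ for $|t|\ge\eta$. Form the smoothed maximum
$$
\tilde A=\tfrac12\,[A+P+\varrho(A-P)].
$$
As a function of $(A,P)$, this expression is convex and has nonnegative partial derivatives summing to one. Hence $\tilde A$ is strictly biconvex. It equals $A$ near $\partial\mathcal K$ and equals $P$ on $r\mathcal K$.

For each integer $i$ with $2\pi|i|+1\le rN$, put
$$
\Phi_i(a,u,v)=(Na-2\pi i,\ v/r,\ Nu-2\pi i).
$$
There are at least $rN/8$ such integers. The boxes $\Phi_i^{-1}(\mathcal K)$ lie in $r\mathcal K$ and have disjoint projections on the $a$-axis. By periodicity, $\tilde A=2\eta+(2r/N)A\circ\Phi_i$ on the $i$th box.

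Define $A_N$ to be $2\eta+(2r/N)\tilde A\circ\Phi_i$ on that box, and $\tilde A$ elsewhere. The replacement changes nothing near the boundary of the box. Moreover, $\Phi_i$ acts separately and invertibly on $a$ and on $(u,v)$. Thus $A_N$ is smooth and strictly biconvex, and (i) holds.

Finally,
$$
\Phi_{i'}\circ\Phi_i(a,u,v)=\Big(N^2a-2\pi(Ni+i'),\ \frac{Nu-2\pi i}r,\ \frac{Nv}r-2\pi i'\Big).
$$
The preimages of $\mathcal K$ under these maps have the stated half-widths and satisfy (iii). Different values of $i$ separate them in $a$ and $u$. For equal $i$, different values of $i'$ separate them in $a$ and $v$. This proves (ii). ■

### 5.2. The simulation models

Choose $\Gamma(N)\ge1$ to bound the derivatives of $A$ and $A_N$ up to order three on $\mathcal K$. Take it large enough that, for both functions, the second derivative in $a$ and the eigenvalues of the Hessian in $(u,v)$ are at least $1/\Gamma(N)$ on $\mathcal K$.

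Let $N_1=\lceil r^{-2}\rceil$. Put $N_{j+1}=N_j+1$ if $\Gamma(N_j+1)\le2^j\Gamma(N_1)$, and $N_{j+1}=N_j$ otherwise. Then
$$
N_j\to\infty,\qquad N_j\le N_1+j,\qquad\Gamma(N_{j+1})\le C2^j .
$$

Start from $U_0=A$ on $\mathbb R^3$, with $\mathcal K$ as the only box of generation zero. Obtain $U_{j+1}$ from $U_j$ by replacing the copy of $A$ in each box of generation $j$ with the corresponding copy of $A_{N_{j+1}}$. Every $U_j$ is smooth and strictly biconvex.

A box of generation $j$ has half-widths $(w_j,\ell_j,\ell_j)$. On it, $U_j$ is a constant plus $E_jA$ in local coordinates. These quantities, and the number $K_j$ of such boxes, satisfy
$$
\ell_j=\prod_{i\le j}\frac r{N_i},\qquad w_j=r^{-2j}\ell_j^2,\qquad E_j=4^j\ell_j^2,\qquad K_jw_j\ge(r/8)^{2j}. \tag{13}
$$
Because $N_j\to\infty$, every fixed exponential in $j$ is $\ell_j^{o(1)}$. Disjointness gives $K_j\le\ell_j^{-2}$. Together with $N_j\le N_1+j$, these facts yield
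$$
K_j=\ell_j^{-2+o(1)},\qquad\ell_{j+1}=\ell_j^{1+o(1)}. \tag{14}
$$

Let $d\ge2$, fix a number $m$ of generations, and let $a(\cdot)$ be the increasing affine map taking $I$ onto $[-1,1]$. Define
$$
W_m(\alpha,\theta)=U_m(a(\alpha),2\theta_1,2\theta_2)+\sum_{i\ge3}\theta_i^2 .
$$
Choose a smooth $\Psi$ compactly supported in $(-1,1)^2$, with $|\Psi|\le1$ and $\Psi(u,v)=u$ on $[-\frac12,\frac12]^2$. For the $k$th box of generation $m$, let $b_k(\theta)=\delta_m\Psi(u,v)$. Here $(u,v)$ are the local coordinates of $(2\theta_1,2\theta_2)$, and $\delta_m=c_1\ell_m^2$. The functions $b_k$ have disjoint supports.

**Lemma 5.2.** *Let $1<s<2$ and $\sigma=-1$. There are positive constants $c_1,B,\mu,M$, depending only on $d,s,I$, such that every $W_m$ is $B$-admissible and every model (11) with $W=W_m$ and $b=\sum_k\omega_kb_k$, $|\omega_k|\le1$, satisfies A1, A2 and A3(max).*

*Proof.* Define the *depth* of $(\alpha,\theta)$ as the largest generation $j\le m$ of a box containing $(a(\alpha),2\theta_1,2\theta_2)$, or zero if there is none. At depth $j$, the derivatives of $U_m$ are those of $E_jA_{N_{j+1}}$ or $E_jA$ in local coordinates. Outside $\mathcal K$ we use the fixed function $A$ on a fixed compact set. Hence, for $k\ge1$ and $k+l\le3$,
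$$
\|\partial_\alpha^k\nabla^lW_m\|\le C2^jE_jw_j^{-k}\ell_j^{-l},\qquad
\partial_\alpha^2W_m\ge c2^{-j}E_jw_j^{-2}. \tag{15}
$$
Also $2^{-j}E_j\ell_j^{-2}=2^j\ge1$, so $W_m(\alpha,\cdot)$ is $c$-strongly convex, uniformly in $m$.

*Admissibility and A1.* By (15), $|\partial_\alpha W_m|\le C(8r^2)^j\le C$. For $\alpha\notin I$, $W_m$ does not depend on $m$. Integration in $\alpha$ therefore bounds $W_m$ as well. Since $\sigma\partial_\alpha^2W_m<0$, admissibility follows, and with it A1.

*Condition A3(max).* We have $\|\nabla^2b\|\le Cc_1$, so $W_m+b$ is uniformly strongly convex when $c_1$ is small. For $\alpha\in I$, consider its first two design coordinates, extended to the whole plane. Outside the square $|\theta_1|,|\theta_2|\le\frac12$, the function agrees with $A(a(\alpha),2\theta_1,2\theta_2)$, which is coercive and has no critical point there. The remaining coordinates are minimized at zero. The minimizer thus lies in $\Theta_0$.

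*Condition A2.* Put $p=-\nabla q/\partial_\alpha q$. At $\alpha=S(y,\theta)$,
$$
\nabla S=p,\qquad\nabla^2S=\nabla p+(\partial_\alpha p)\,p^T .
$$
For $\alpha\in I$ we have $q=1-\alpha-\varepsilon_0\partial_\alpha W_m$, which does not involve $b$. The quotient rule and (15) give, at depth $j$,
$$
\|p\|\le C4^j\frac{w_j}{\ell_j},\qquad\|\nabla p\|\le C16^j\frac{w_j}{\ell_j^2},\qquad\|\partial_\alpha p\|\le\frac{C16^j}{\ell_j}.
$$
With $D=64/r^2$, it follows that
$$
\|\nabla S\|\le CD^j\ell_j,\qquad\|\nabla^2S\|\le CD^j. \tag{16}
$$
For $\alpha\notin I$ these bounds hold with $j=0$, since there $q$ has two uniformly bounded derivatives and $|\partial_\alpha q|\ge\frac12$.

Let $\tau=(2-s)/(s-1)>0$. Since $\ell_j$ decays faster than any exponential, (16) bounds both $\|\nabla S\|$ and $\|\nabla S\|^\tau\|\nabla^2S\|$ uniformly. The map $\theta\mapsto\|\nabla S\|^\tau\nabla S$ is therefore uniformly Lipschitz. The elementary inequality
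$$
\|x-x'\|^{1+\tau}\le C_\tau\big\|\,\|x\|^\tau x-\|x'\|^\tau x'\big\|
$$
now shows that $\nabla S(y,\cdot)$ is uniformly Hölder with exponent $1/(1+\tau)=s-1$. ■

**Theorem 5.3.** *Let $d\ge2$ and $1<s<2$. Suppose that $\mu$ is sufficiently small and $M$ is sufficiently large, depending only on $d,s,I$.*

(i) *There are $\ell_m\to0$ and models satisfying A1, A2 and A3(max) whose solution paths contain $\ell_m^{-2+o(1)}$ points at mutual distance at least $\ell_m$. In particular, Theorem 3.5 fails for this class.*

(ii) *$\mathcal R_n^{\max}=n^{-1/6+o(1)}$, whereas $\mathcal R_n^{\min}=n^{-1/5+o(1)}$.*

*Proof.* Consider box $k$ of generation $m$, and a level whose local coordinate satisfies $|a|\le\frac12$. For $|u|,|v|\le\frac12$, the dependence of $W_m+b$ on the first two design coordinates is given by
$$
E_mA(a,u,v)+\omega_k\delta_mu .
$$
This has a critical point at $(u,v)=(-\omega_k\delta_m/(2E_m),\,a)$, which lies in that square. By convexity, it gives the global optimizer.

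When $b=0$, the path therefore passes through the design center of every box. These $K_m$ centers are at least $\ell_m$ apart, so (14) proves (i).

For (ii), take $\omega\in\{\pm1\}^{K_m}$. The levels considered above form disjoint intervals, and Lemma 4.3 applies with
$$
w=\frac{|I|\,w_m}2,\qquad\rho=\frac{\delta_m\ell_m}{2E_m}=\frac{c_1}2\,4^{-m}\ell_m .
$$
Choose the least $m$ with $n\delta_m^2\le c_0K_m$. By (14), $\ell_m=n^{-1/6+o(1)}$. Lemma 4.3 and (13) then give
$$
\mathcal R_n^{\max}\ge cK_mw_m4^{-m}\ell_m\ge c\,(r/16)^{2m}\ell_m=n^{-1/6+o(1)}.
$$
The remaining bounds are Theorems 4.2 and 4.4. ■

By (7), no path in this class contains more than $C\ell^{-2}$ points at mutual distance at least $\ell$. The exponent in part (i) is therefore the largest possible.

## 6. Conclusions

Under A1–A3 and in fixed dimension, we have found the minimax exponent for estimating a CVaR solution path, for every $s>1$ and in both directions of optimization. With three derivatives the exact order is $n^{-2/7}$. Minimization and maximization have the same exponent when $s\ge2$. In dimension at least two, the maximization exponent drops from $1/5$ to $1/6$ as soon as $s<2$.

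These are statements about guarantees that hold uniformly over a class. Each model in Section 5 is infinitely differentiable and has a positive density, but its minimum density tends to zero as $m$ grows. This is unavoidable, since a uniform bound $f\ge\epsilon$ would give $\|\xi_\alpha\|\le M/(\mu\epsilon)$ by (4).

For $s\le2$, our bounds match up to logarithmic factors, except that the $1/6$ case leaves a subpolynomial factor. The procedures of Section 4 are designed to economize on simulation runs, and their constants grow exponentially with $d$. It remains open whether a recursion as simple as that of Hu *et al.* (2025) can attain the same rates for the whole path.
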